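# Penalized block estimator for volatility density, with and without leverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density $f$ of $\ln V_t$ from $n$ observations, with mesh $\Delta$, of the model $dY_t=\sqrt{V_t}\,dW_t$. The volatility may depend on $W$ in any non-anticipative way (leverage). We assume that $f$ is bounded and the same at all times, that the model has integrable strong mixing coefficients, and that the volatility has Brownian regularity in mean square at time scales above $\Delta$. On this class, with Sobolev smoothness $s\ge1/2$, the minimax integrated squared risk is of order $(n\Delta)^{-2s/(2s+1)}+\Delta^{s/(s+2)}$. If $V$ is independent of $W$ and $\Delta$ is polynomially small in $n$, the second term becomes $(\Delta/\ln n)^{4s/(2s+9)}$. For supersmooth densities, the best mesh gives $n^{-1/2}$ with leverage and $n^{-2/3}$ under independence, up to logarithms. A penalized estimator with a large enough penalty constant adapts to the smoothness, at a logarithmic cost.

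**Keywords.** Adaptive estimation. Density deconvolution. Fake Brownian motion. Leverage effect. Minimax rate. Stochastic volatility.

## 1 Introduction

We study the stochastic volatility model
$$dY_t=\sqrt{V_t}\,dW_t,\qquad Y_0=0,\tag{1}$$
observed at times $i\Delta$, $1\le i\le n$, over the span $T=n\Delta$. The target is the marginal density $f$ of $X_t=\ln V_t$.

When $V$ is independent of $W$, the logarithm of a squared return is a log-volatility plus a $\ln\chi^2_1$ noise. Van Es *et al.* (2003) deconvolve this noise with a kernel and obtain logarithmic rates. Comte and Genon-Catalot (2006), hereafter CGC, use a penalized projection. Write $f_L$ for the part of $f$ with frequencies in $[-L,L]$. For a stationary mixing Markov volatility independent of $W$, their Theorem 5.1 bounds the integrated squared risk by a multiple of
$$\inf_{1\le L\le\ln n}\Big(\|f-f_{\pi L}\|^2+\frac{Le^{\pi^2L}}n\Big)+\frac{\ln n}{T}+\Delta\ln^3n .\tag{2}$$
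This is logarithmic on Sobolev classes, and it is never of smaller order than $n^{-1/2}$. Brenner Miguel (2022) gives a bivariate version with the same features.

Dependence between $V$ and $W$ has been treated for Itô semimartingales. Todorov and Tauchen (2012) invert a realized Laplace transform. Li *et al.* (2013) obtain polynomial upper bounds for the occupation density on a fixed interval, using realized variances on blocks. Such blocks also appear in Jacod and Rosenbaum (2013) and Christensen *et al.* (2019). For diffusions with additive noise, Maillet and Szymanski (2024) show that averaging before deconvolving yields polynomial rates, and we borrow this principle. To our knowledge, these works do not determine the minimax rate for $f$, or whether leverage changes it.

We answer both questions under assumptions (H0)–(H3) below, which are weaker than those of CGC. For cut-offs $1\le L\le\Delta^{-1/4}$, our estimators have risk at most $\|f-f_L\|^2+C\{L/T+D(L)\}$, with no exponential term. Here $D(L)=\Delta L^4$ under arbitrary leverage, and $D(L)\le 4\Delta^2L^9$ under independence. The resulting rates are as follows.

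| | Sobolev, $s\ge1/2$ | Supersmooth, best $\Delta$, up to logarithms |
|---|---|---|
| Bound (2), independence | $(\ln n)^{-2s}$ | $n^{-1/2}$ at best |
| Minimax, arbitrary leverage | $T^{-\frac{2s}{2s+1}}+\Delta^{\frac s{s+2}}$ | $n^{-1/2}$ |
| Minimax, independence, $\Delta\le n^{-\delta}$ | $T^{-\frac{2s}{2s+1}}+(\Delta/\ln n)^{\frac{4s}{2s+9}}$ | $n^{-2/3}$ |

The gap between the last two rows comes from a failure of identification. With leverage, a volatility with variance of order $\sqrt\Delta$ can generate exactly the same returns as a constant one. Our construction extends the fake Brownian motion of Oleszkiewicz (2008) from the circle to spheres of high dimension. It then chains the sampling intervals in the manner of the output theorem of Burke (1956). The lower bounds concern the whole class (H0)–(H3), and we do not claim them for subclasses such as smooth diffusions.

Section 2 states the assumptions and Section 3 defines the estimators. Section 4 contains the risk bounds and the minimax rates, and Section 5 the adaptive procedure. Examples are in Section 6 and proofs in Section 7.

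## 2 Model and assumptions

Throughout, $\Delta\le10^{-2}$, $T\ge1$ and $\ell=\ln(1/\Delta)$. The returns are $R_i=(Y_{i\Delta}-Y_{(i-1)\Delta})/\sqrt\Delta$. We call $[(i-1)\Delta,i\Delta]$ the $i$-th cell.

### 2.1 Stationarity conditions

**(H0)** $W$ is a Brownian motion for a filtration $(\mathcal F_t)$. The process $V$ is progressively measurable, positive and locally integrable.

**(H1)** For every $t\ge0$, $X_t$ has the same density $f$, and $f\le M_f$.

**(H2)** Let $\mathcal P_t=\sigma(V_v,Y_v:v\le t)$ and $\mathcal P^t=\sigma(V_v,Y_v-Y_t:v\ge t)$, both completed. The coefficients
$$\alpha(h)=\sup\{|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|:\ t\ge0,\ E\in\mathcal P_t,\ F\in\mathcal P^{t+h}\}$$
satisfy $\int_0^\infty\alpha(h)\,dh\le A$.

The following condition is used only where stated.

**(I)** $V$ is independent of $W$.

### 2.2 Moment-type condition

Set
$$Q(t,h)=\frac1h\int_t^{t+h}\Big(\sqrt{V_v/V_t}-1\Big)^2dv .$$

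**(H3)** $\mathbb E[1\wedge Q(t,h)]\le ch$ for all $t\ge0$ and $\Delta\le h\le1$.

**Lemma 2.1.** *Let $\bar V_J$ denote the mean of $V$ on an interval $J$. Suppose that $\mathbb E[1\wedge(\ln\bar V_{[t,t+h]}-X_t)^2]\le c'h$ for all $t\ge0$ and $0<h\le1$. Then (H3) holds with $c=Cc'$, where $C$ is absolute.*

**Comments on the assumptions.** The assumptions (A0)–(A5) of CGC imply (H0)–(H3) and (I).

- Conditions (H0), (H1) and (I) are immediate.
- Under (I), conditioning on $V$ shows that $\alpha$ is at most the strong mixing coefficient of $V$. This in turn is at most its $\beta$- or $\rho$-mixing coefficient, so (A2) gives (H2).
- By Lemma 2.1 and stationarity, (A4) gives (H3).

We do not use the Markov property, continuity of $V$, moments of $X_t$, or a density for the integrated volatility.

## 3 The estimation method

### 3.1 Some notations

We write $g^*(u)=\int e^{iux}g(x)\,dx$ and $\|g\|$ for the $\mathbb L^2(\mathbb R)$ norm, so that $f_L^*=f^*\mathbf 1_{[-L,L]}$. The spectrum of $g$ is the support of $g^*$. The characteristic function of $\ln(\chi_k^2/k)$ is
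$$q_k(u)=(2/k)^{iu}\,\Gamma(k/2+iu)/\Gamma(k/2).$$
Euler's product gives $|q_k(u)|^{-2}=\prod_{j\ge0}\{1+u^2/(k/2+j)^2\}$, so $|q_k|$ decreases in $|u|$. For $k\ge2$, the sum $\sum_{j\ge0}(k/2+j)^{-2}$ lies in $[2/k,4/k]$. Hence
$$|q_k(u)|^{-2}\le e^{4u^2/k}\ \text{ for all }u,\qquad |q_k(u)|^{-2}\ge e^{u^2/k}\ \text{ for }|u|\le k/2.\tag{3}$$

### 3.2 Heuristical approach

By (3), pooling $k$ returns leaves frequencies up to $\sqrt k$ almost undamped. In exchange, the volatility moves by about $\sqrt{k\Delta}$ during the block. With $k\approx L^2$, this suggests a squared bias $L^2k\Delta\approx\Delta L^4$. Under (I) the first-order effect of this movement cancels, and the squared bias becomes quadratic in $k\Delta$.

### 3.3 The projection method

For a block length $k$, put $\tau=k\Delta$, $N=\lfloor n/k\rfloor$ and
$$Z_j=\ln\Big(\frac1k\sum_{i=(j-1)k+1}^{jk}R_i^2\Big),\qquad 1\le j\le N,$$
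with $Z_j=0$ if the sum vanishes. For $1\le L\le\Delta^{-1/4}$, define $\hat f_L$ by
$$\hat f_L^*(u)=\frac{\mathbf 1_{|u|\le L}}{Nq_k(u)}\sum_{j=1}^Ne^{iuZ_j}.$$
The block length depends on $L$ and on whether (I) is assumed:
$$\begin{array}{lll}\text{general case:}&k=\lceil4L^2\rceil,&D(L)=\Delta L^4;\\[2pt] \text{independent case:}&k=\lceil4+8L^2/\ell\rceil,&D(L)=\Delta^2L^5(1+L^2/\ell)^2.\end{array}$$
In both cases $k\ge4$, $\tau\le5\sqrt\Delta\le1/2$ and $N\tau\ge T/2$. By (3), on $[-L,L]$,
$$|q_k|^{-2}\le e\ \text{ in the general case},\qquad |q_k|^{-2}\le\Delta^{-1/2}\ \text{ in the independent case}.\tag{4}$$
From now on, "the independent case" means that (I) holds and that the second choice of $k$ is used.

## 4 Quadratic risk of the estimators

### 4.1 Decomposition of the risk

By orthogonality,
$$\mathbb E\|\hat f_L-f\|^2=\|f-f_L\|^2+\|\mathbb E\hat f_L-f_L\|^2+\mathbb E\|\hat f_L-\mathbb E\hat f_L\|^2 .$$
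In the next three lemmas, (H0)–(H3) hold and $C$ is absolute.

**Lemma 4.1.** *In the general case, $\|\mathbb E\hat f_L-f_L\|^2\le Cc(1+M_f)L^2\tau$.*

**Lemma 4.2.** *In the independent case, $\|\mathbb E\hat f_L-f_L\|^2\le Cc^2L^5\tau^2$.*

**Lemma 4.3.** *In both cases, $\mathbb E\|\hat f_L-\mathbb E\hat f_L\|^2\le C(1+A)L/T$.*

### 4.2 Bound for the risk

Inserting the values of $\tau$ gives the following result.

**Theorem 4.1.** *Assume (H0)–(H3). In both cases, for $1\le L\le\Delta^{-1/4}$,*
$$\mathbb E\|\hat f_L-f\|^2\le\|f-f_L\|^2+C_0\Big(\frac LT+D(L)\Big),$$
*where $C_0$ depends only on $c$, $A$ and $M_f$.*

The choice $L=\pi\ln n$ already improves (2), without selection or tuning constant.

**Corollary 4.1.** *In the independent case, under (H0)–(H3), if $\Delta\le(\ln n)^{-6}$ and $n$ is large,*
$$\mathbb E\|\hat f_{\pi\ln n}-f\|^2\le\|f-f_{\pi\ln n}\|^2+C\Big(\frac{\ln n}T+\Delta^2\ln^9n\Big).$$

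The right-hand side is at most a constant times (2), since $\Delta^2\ln^9n\le\Delta\ln^3n$. Larger cut-offs give the polynomial rates below.

### 4.3 Discussion about the rates

Let $\Lambda(u)=(1+u^2)^s\exp(2b|u|^r)$, and let $\mathcal S_{s,r,b}(M)$ be the set of densities with $\int|f^*|^2\Lambda\le M$. Define
$$\mathcal R_{\rm lev}=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|^2 .$$
The infimum is over all estimators based on $R_1,\dots,R_n$. The supremum is over all models satisfying (H0)–(H3) with given constants $c,A,M_f$ and with $f\in\mathcal S_{s,r,b}(M)$. Define $\mathcal R_{\rm ind}$ in the same way, adding (I).

**Theorem 4.2.** *Suppose that $c,A,M_f,M$ exceed thresholds depending only on $(s,r,b)$. The following bounds hold for $T$ large enough and $\Delta$ small enough, with constants independent of $n$ and $\Delta$.*

*(i) Sobolev classes, $b=0$ and $s\ge1/2$:*
$$\mathcal R_{\rm lev}\asymp T^{-\frac{2s}{2s+1}}+\Delta^{\frac s{s+2}}.$$
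*If moreover $\Delta\le n^{-\delta}$ for a fixed $\delta>0$, then*
$$\mathcal R_{\rm ind}\asymp T^{-\frac{2s}{2s+1}}+\Big(\frac\Delta{\ln n}\Big)^{\frac{4s}{2s+9}}.$$

*(ii) Supersmooth classes, $b,r>0$ and $s\ge0$:*
$$\mathcal R_{\rm lev}\asymp\frac{(\ln T)^{1/r}}T+\Delta\,\ell^{4/r},$$
$$\frac{(\ln T)^{1/r}}T+\Delta^2\ell^{4/r}\ \lesssim\ \mathcal R_{\rm ind}\ \lesssim\ \frac{(\ln T)^{1/r}}T+\Delta^2\ell^{9/r}.$$

The two classes differ only by (I), so leverage is responsible for the difference in rates. In (ii), up to logarithms, the best mesh is $n^{-1/2}$ with leverage and $n^{-1/3}$ under independence. The corresponding risks are $n^{-1/2}$ and $n^{-2/3}$. We leave a logarithmic gap in the last display.

The terms in $\Delta$ in $\mathcal R_{\rm lev}$ persist however long the price is observed. They come from the following construction.

**Proposition 4.1.** *Let $m=\lceil\Delta^{-1/2}\rceil$. There is a pair $(V,W)$ satisfying (H0), and (H3) with an absolute constant, such that $V_t\sim\chi_m^2/m$ for every $t$ while the returns $(R_i)_{i\ge1}$ are i.i.d. $\mathcal N(0,1)$.*

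The least favourable models depend on $\Delta$ and are not diffusions. They use the fact that (H1) asks only for a constant marginal law, and that (H3) imposes nothing below the mesh.

## 5 Adaptive procedure: data driven selection of the frequencies

Assumption (H2) gives little concentration. We therefore use a median over subsamples, a device due to Nemirovsky and Yudin (1983).

Let $\mathcal L=\{1,2,4,\dots\}\cap[1,\Delta^{-1/4}\wedge T]$. For $L\in\mathcal L$, let $\Pi_L$ be the orthogonal projection on the frequencies $L/2<|u|\le L$, or on $|u|\le1$ when $L=1$.

Let $B$ be the smallest odd integer with $B\ge8\ln T$, and let $n'=\lfloor n/(2B)\rfloor$. For $1\le p\le B$, compute $\hat f_L^{(p)}$ from the returns with indices $2(p-1)n'<i\le(2p-1)n'$. Set
$$e_L=\operatorname*{median}_{1\le p\le B}\|\Pi_L\hat f^{(p)}_L\|^2,\qquad \operatorname{pen}(L)=\kappa\Big(\frac{L\ln T}T+D(L)\Big).$$
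The penalized criterion $\sum_{L\in\mathcal J}\{\operatorname{pen}(L)-e_L\}$ is minimized over $\mathcal J\subset\mathcal L$ by $\hat{\mathcal L}=\{L:e_L>\operatorname{pen}(L)\}$. Our estimator $\tilde f$ is the projection of $\sum_{L\in\hat{\mathcal L}}\Pi_L\hat f_L$ on the ball $\{\|g\|^2\le\kappa\}$.

**Theorem 5.1.** *Assume (H0)–(H3). There are absolute constants $T_0,C$ and a constant $\kappa_0=\kappa_0(c,A,M_f)$ such that, in both cases, for $T\ge T_0$ and $\kappa\ge\kappa_0$,*
$$\mathbb E\|\tilde f-f\|^2\le\min_{L\in\mathcal L}\big\{2\|f-f_L\|^2+6\operatorname{pen}(L)\big\}+C\kappa(1+A)\frac{\ln^2T}T .$$

Thus, without knowing $(s,r,b,M)$, the estimator attains the upper bounds of Theorem 4.2 with the terms in $\Delta$ unchanged. The terms in $T$ become $(\ln T/T)^{2s/(2s+1)}$ and $\{(\ln T)^{1+1/r}+\ln^2T\}/T$.

Unlike the constant of CGC, $\kappa_0$ is not universal. Any sequence $\kappa_n\to\infty$ is admissible for large $n$, at the cost of a factor $\kappa_n$.

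## 6 Examples

Let $V$ be a stationary diffusion driven by a Brownian motion $W'$ that has constant correlation with $W$. Conditions (H1) and (H3) involve $V$ alone. For $E\in\mathcal P_t$ and $F\in\mathcal P^{t+h}$, the Markov property gives
$$\operatorname{cov}(\mathbf 1_E,\mathbf 1_F)=\operatorname{cov}\big(\mathbb P(E\mid V_t),\mathbb P(F\mid V_{t+h})\big).$$
So $\alpha$ is again bounded by the strong mixing coefficient of $V$.

Consequently, the following models satisfy (H0)–(H3) for any correlation, under the parameter restrictions of Section 6 of CGC. In each of them $f^*$ decays at least exponentially. Rates are given up to logarithms.

| Volatility | CGC, under (I) | Here, under (I), $\Delta=n^{-1/3}$ | Here, any correlation, $\Delta=n^{-1/2}$ |
|---|---|---|---|
| Exponential Ornstein–Uhlenbeck | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-1/2}$ |
| Exponential hyperbolic | $n^{-2/(2+\pi)}$ | $n^{-2/3}$ | $n^{-1/2}$ |
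| Cox–Ingersoll–Ross | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-1/2}$ |
| Bilinear | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-1/2}$ |

These are upper bounds for the individual models.

## 7 Appendix: Proofs

We use the elementary inequality
$$|y^{iu}-1-iu(y-1)|\le C(1+u^2)(\sqrt y-1)^2,\qquad y>0,\ u\in\mathbb R.\tag{5}$$
On $[1/4,4]$ it follows from Taylor's formula. Elsewhere, the left-hand side is at most $2+|u|(1+y)$, while $(\sqrt y-1)^2\ge(1+y)/5$.

**Proof of Lemma 2.1.** Fix $I=[t,t+h]$. For a subinterval $J$ with left and right halves $J'$ and $J''$, put $a_J=\bar V_{J'}/\bar V_J\in(0,2)$. We have $|a_J-1|\le2(1\wedge|\ln a_J|)$. Comparing both means with the value of $V$ at the left end of $J$ gives $\mathbb E(a_J-1)^2\le12c'|J|$.

Since $\bar V_{J''}/\bar V_J=2-a_J$ and $\sqrt{1+x}\ge1+x/2-x^2/2$ on $[-1,1]$,
$$\bar V_J^{1/2}-\tfrac12\big(\bar V_{J'}^{1/2}+\bar V_{J''}^{1/2}\big)\le\tfrac12\bar V_J^{1/2}(a_J-1)^2 .$$
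Let $m_l=2^{-l}\sum_J(\bar V_J/\bar V_I)^{1/2}$, the sum being over the $2^l$ dyadic subintervals of $I$. As $\bar V_J\le2^l\bar V_I$, we get $\mathbb E(m_l-m_{l+1})\le6c'h\,2^{-l/2}$.

Dyadic averages of $V$ converge in $\mathbb L^1(I)$. Hence $m_l$ decreases from $m_0=1$ to $m_\infty=h^{-1}\int_I(V_v/\bar V_I)^{1/2}dv$. Therefore
$$H:=\frac1h\int_I\Big(\sqrt{V_v/\bar V_I}-1\Big)^2dv=2(1-m_\infty)$$
has expectation at most $Cc'h$.

Finally let $\zeta=\ln\bar V_I-X_t$. On $\{|\zeta|\le1\}$ we have $Q(t,h)\le2e^\zeta H+2(e^{\zeta/2}-1)^2\le C(H+\zeta^2)$. Thus $1\wedge Q(t,h)\le C(H+1\wedge\zeta^2)$ everywhere. □

**Proof of Lemma 4.1.** Consider one block $[t,t+\tau]$, with statistic $Z$ and vector of returns $R\in\mathbb R^k$. Let $\varepsilon\in\mathbb R^k$ be the vector of increments of $W$ on its cells, divided by $\sqrt\Delta$. Put
$$S=|\varepsilon|^2/k,\qquad Z^0=X_t+\ln S,\qquad G=|R/\sqrt{V_t}-\varepsilon|^2/k .$$
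The variable $S$ is independent of $X_t$, so $\mathbb Ee^{iuZ^0}=f^*(u)q_k(u)$. Also $\mathbb E(1/S)=k/(k-2)\le2$.

We first control $G$ by the stopping argument of Lenglart (1977). The local martingale $K_v=\int_t^v(\sqrt{V_x/V_t}-1)\,dW_x$ has bracket $\tau Q(t,\tau)$ at time $t+\tau$, and $\tau G$ is the sum of its squared increments over the cells. Stop $K$ when its bracket reaches $\tau$. This changes nothing on $\{Q(t,\tau)<1\}$, so the Itô isometry gives
$$\mathbb E[1\wedge G]\le\mathbb P(Q(t,\tau)\ge1)+\mathbb E[1\wedge Q(t,\tau)]\le2c\tau .\tag{6}$$

Let $\xi=Z-Z^0$, with the convention $\xi=-\infty$ if $R=0$. The triangle inequality in $\mathbb R^k$ yields $|e^{\xi/2}-1|\le\sqrt{G/S}$. Hence
$$1\wedge|\xi|\le3\big(1\wedge|e^{\xi/2}-1|\big)\le3(1\wedge G)^{1/2}(1+1/S)^{1/2}.$$

Now let $g$ have spectrum in $[-L,L]$ and $\|g\|=1$. Then $\|g\|_\infty\le\sqrt L$ and $\|g'\|\le L$. Let $g^\sharp$ be the uncentred Hardy–Littlewood maximal function of $g'$. The $\mathbb L^2$ maximal inequality (Stein, 1970, Chapter I) gives $\|g^\sharp\|\le CL$. Treating $|\xi|\le1$ and $|\xi|>1$ separately,
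$$|g(Z)-g(Z^0)|\le(1\wedge|\xi|)\big(g^\sharp(Z^0)+2\sqrt L\big).$$
Given $S$, the density of $Z^0$ is bounded by $M_f$. The Cauchy–Schwarz inequality and (6) therefore give
$$|\mathbb Eg(Z)-\mathbb Eg(Z^0)|^2\le Cc\tau\,\mathbb E\big[(1+1/S)(g^\sharp(Z^0)^2+L)\big]\le Cc\tau(1+M_f)L^2 .$$
The supremum of the left-hand side over $g$ equals $(2\pi)^{-1}\int_{-L}^L|\mathbb Ee^{iuZ}-f^*(u)q_k(u)|^2du$. Divide the integrand by $|q_k|^2$, use (4), and average over the blocks by convexity. □

**Proof of Lemma 4.2.** Consider again one block $[t,t+\tau]$. Under (I), its returns are $R_i=\bar V_i^{1/2}\varepsilon_i$, where $\bar V_i$ is the mean of $V$ on the cell and the $\varepsilon_i$ are i.i.d. $\mathcal N(0,1)$, independent of $V$.

Let $S=|\varepsilon|^2/k$ and $w_i=\varepsilon_i^2/|\varepsilon|^2$. The norm and the direction of a standard Gaussian vector are independent, so $S$, $(w_i)$ and $V$ are mutually independent. Let $\mu$ be the probability measure on the block with density $w_i/\Delta$ on cell $i$. Then, exactly,
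$$Z=\ln S+\ln\tilde V,\qquad \tilde V=\int V_v\,\mu(dv),\qquad \mathbb E[e^{iuZ}\mid V]=q_k(u)\,\mathbb E[\tilde V^{iu}\mid V].\tag{7}$$

Since $\mu$ is independent of $V$, (H1) gives $f^*(u)=\mathbb E\int V_v^{iu}\mu(dv)$. Put $y_v=V_v/\tilde V$, so that $\int(y_v-1)\,\mu(dv)=0$. The linear term in (5) thus integrates to zero, and
$$|f^*(u)-\mathbb E\tilde V^{iu}|\le C(1+u^2)\,\mathbb E\int(\sqrt{y_v}-1)^2\mu(dv).$$
With $\rho=\int\sqrt y\,d\mu\in[0,1]$,
$$\int(\sqrt y-1)^2d\mu=2(1-\rho)\le2(1-\rho^2)=2\min_a\int(a\sqrt y-1)^2d\mu .$$
Taking $a=0$ or $a=(\tilde V/V_t)^{1/2}$ bounds this by $2\{1\wedge\int(\sqrt{V_v/V_t}-1)^2\mu(dv)\}$.

The mean of $\mu$ is the uniform law on the block. By Jensen's inequality given $V$, the last quantity has expectation at most $2\mathbb E[1\wedge Q(t,\tau)]\le2c\tau$. Together with (7), this gives $|\mathbb E\hat f_L^*(u)-f^*(u)|\le Cc(1+u^2)\tau$ on $[-L,L]$. Square and integrate. □

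**Proof of Lemma 4.3.** Let $\xi_j$ have modulus at most one and be measurable with respect to both $\mathcal P_{j\tau}$ and $\mathcal P^{(j-1)\tau}$. For real variables bounded by one, the covariance is at most four times the strong mixing coefficient (Ibragimov, 1962). Since $\alpha$ is non-increasing,
$$\operatorname{Var}\Big(\frac1N\sum_j\xi_j\Big)\le\frac CN\Big(1+\sum_{d\ge0}\alpha(d\tau)\Big)\le\frac{C(1+A)}T.\tag{8}$$

In the general case, apply (8) to $\xi_j=e^{iuZ_j}$ and use (4).

In the independent case, the $Z_j$ are independent given $V$. The conditional variance of $\hat f_L^*(u)$ is thus at most $\Delta^{-1/2}/N\le10/T$. By (7), its conditional mean is the average of the variables $\mathbb E[\tilde V_j^{iu}\mid V]$, to which (8) applies.

In both cases $\operatorname{Var}\hat f_L^*(u)\le C(1+A)/T$, and Plancherel's identity concludes. □

**Proof of Proposition 4.1.** Note that $m\ge10$. Take mutually independent objects:

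- a variable $\Sigma_0\sim\chi^2_m$ and variables $\gamma_i\sim\chi_1^2$, $i\ge1$;
- stationary Brownian motions $(\Theta^i_x)_{x\in\mathbb R}$ on the unit sphere of $\mathbb R^{m+1}$, whose generator is the spherical Laplacian divided by $2m$.

The first coordinate $\theta^i$ of $\Theta^i$ never reaches $\pm1$. It solves
$$d\theta_x=-\tfrac12\theta_x\,dx+\sqrt{(1-\theta_x^2)/m}\;d\beta_x$$
for a Brownian motion $\beta$. Define recursively
$$\varrho_i=(\Sigma_{i-1}+\gamma_i)^{1/2},\qquad\Sigma_i=\varrho_i^2\{1-(\theta_0^i)^2\}.$$
Set $Y_0=0$ and $V_0=\Sigma_0/m$. For $t=(i-1)\Delta+v$ with $0<v\le\Delta$, set
$$Y_t=Y_{(i-1)\Delta}+\sqrt v\,\varrho_i\,\theta^i_{\ln(v/\Delta)},\qquad V_t=\frac{\varrho_i^2}m\Big\{1-\big(\theta^i_{\ln(v/\Delta)}\big)^2\Big\}.$$

*The model has the form (1).* Let $\mathcal F_t$ be generated by $\Sigma_0$, all the $\gamma_i$, and the portions of the paths $\theta^i$ used up to time $t$. Then $\varrho_i$ is known at the start of cell $i$. By Itô's formula, $e^{x/2}\theta^i_x$ is a martingale whose bracket has derivative $e^x\{1-(\theta^i_x)^2\}/m$. It tends to zero boundedly as $x\to-\infty$. Thus $Y$ is a continuous martingale with $d\langle Y\rangle_t=V_t\,dt$. By Lévy's theorem, $W=\int V^{-1/2}dY$ is a Brownian motion, and (1) and (H0) hold.

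*The laws.* Suppose that $\Sigma_{i-1}\sim\chi_m^2$ is independent of $R_1,\dots,R_{i-1}$, as is true for $i=1$. Then $\varrho_i^2\sim\chi^2_{m+1}$. For each $x$, the vector $\varrho_i\Theta^i_x$ is therefore standard Gaussian in $\mathbb R^{m+1}$ and independent of these returns.

The variable $mV_t$ is the squared norm of the last $m$ coordinates of such a vector, so $mV_t\sim\chi^2_m$. At $x=0$, the first coordinate is $R_i$ and the squared norm of the others is $\Sigma_i$. Hence $R_i\sim\mathcal N(0,1)$, $\Sigma_i\sim\chi^2_m$ and $(R_1,\dots,R_{i-1})$ are mutually independent. This completes the induction.

*Condition (H3).* For $i<j$,
$$\Sigma_j-\Sigma_i=\sum_{i<l\le j}(\gamma_l-1)-\sum_{i<l\le j}(R_l^2-1).$$
Each sum has i.i.d. centred terms, so $\|\Sigma_j-\Sigma_i\|_{\mathbb L^4}\le C\sqrt{j-i}$. On cell $i$, $mV_t-\Sigma_{i-1}$ is a difference of two $\chi_1^2$ variables. Since $m^{-2}\le\Delta$, it follows that $\|V_v-V_t\|_{\mathbb L^4}^2\le C(|v-t|+\Delta)$.

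Moreover $\mathbb EV_t^{-4}\le C$ because $m\ge10$. The inequality $(\sqrt y-1)^2\le(y-1)^2$ and the Cauchy–Schwarz inequality then give $\mathbb EQ(t,h)\le C(h+\Delta)$. This is at most $2Ch$ for $h\ge\Delta$. □

**Proof of Theorem 4.2: upper bounds.** We have $\|f-f_L\|^2\le M/\Lambda(L)$. Apply Theorem 4.1 with the following cut-offs, which lie in $[1,\Delta^{-1/4}]$ for large $T$ and small $\Delta$.

- In (i), general case: $L=T^{1/(2s+1)}\wedge\Delta^{-1/(2s+4)}$.
- In (i), independent case: $L=T^{1/(2s+1)}\wedge(\ell/\Delta)^{2/(2s+9)}$. Here $\delta\ln n\le\ell\le\ln n$.
- In (ii): $L=\{b^{-1}\ln(T\wedge\Delta^{-1})\}^{1/r}$. Then $1/\Lambda(L)\le T^{-2}+\Delta^2$. □

**Proof of Theorem 4.2: lower bounds.** It suffices to obtain each term separately, and $\mathcal R_{\rm lev}\ge\mathcal R_{\rm ind}$. Let $\phi$ be the density proportional to $(\sin(x/4)/x)^4$. It is bounded, has finite variance, and has spectrum $[-1,1]$.

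*Step 0: enforcing mixing.* Call *base model* a pair $(V,W)$ satisfying (H0), (H1) and (H3), the last with constant $c'$. Take independent copies $(V^j,W^j)_{j\ge0}$. Declare time $0$ a reset, and declare each time $j\Delta>0$ a reset independently with probability $\Delta$. On $[i\Delta,(i+1)\Delta)$, put $V=V^j$ and $dW=dW^j$, where $j\Delta$ is the last reset not later than $i\Delta$.

The new model satisfies (H0), and (H1) with the same density. It satisfies (I) if the base model does. For $h\ge\Delta$, a reset falls in $(t,t+h]$ with probability at most $2h$, so (H3) holds with constant $c'+2$.

Let $E_h$ be the event that a reset falls in $(t,t+h]$. For $F\in\mathcal P^{t+h}$, the event $F\cap E_h$ involves only resets and copies with $j\Delta>t$, so it is independent of $\mathcal P_t$. Hence $\alpha(h)\le\sup_t\mathbb P(E_h^c)\le e^{1-h}$, and (H2) holds with $A=e$.

Finally, the law of the new sequence of returns is determined by the law of the base sequence. We apply this transformation to every base model below.

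*Step 1: the terms in $T$.* Let $\epsilon=1/(4\sqrt T)$ and let $J\le2\sqrt T$ be an integer. For $\omega\in\{0,1\}^J$, put
$$f^{(\omega)}(x)=\phi(x)\Big(1+\epsilon\sum_{j=1}^J\omega_j\cos(3jx)\Big).$$
This is a density lying between $\phi/2$ and $3\phi/2$. Its summands have disjoint spectra, so
$$\|f^{(\omega)}-f^{(\omega')}\|^2=\tfrac12\epsilon^2\|\phi\|^2\sum_j|\omega_j-\omega_j'|,\qquad\int|f^{(\omega)*}|^2\Lambda\le C\Big(1+\frac{J\Lambda(3J+1)}T\Big).$$
The last quantity is bounded for $J=\lfloor T^{1/(2s+1)}\rfloor$ in case (i). In case (ii) it is bounded for $J=\lfloor a(\ln T)^{1/r}\rfloor$ with $a$ small.

As base model take $X_t\equiv U\sim f^{(\omega)}$, independent of $W$. After Step 0, the sample involves on average at most $2T$ independent draws of $U$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback divergence for one draw is at most the $\chi^2$ divergence, which is at most $2\epsilon^2$. The divergence between the laws of the samples is therefore at most $1/4$.

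By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ then has maximal mean Hamming error $\gtrsim J$. Thus $\mathcal R_{\rm ind}\gtrsim J/T$.

*Step 2: the terms in $\Delta$ in $\mathcal R_{\rm lev}$ and in (ii).* Call *silent factor of size $\eta$* a pair $(\tilde V,\tilde W)$ with the following properties:

- it satisfies (H0), and (H3) with an absolute constant;
- its returns are i.i.d. $\mathcal N(0,1)$;
- the law $\nu$ of $\ln\tilde V_t$ does not depend on $t$, and
$$\eta u^2/3\le|1-\nu^*(u)|\le C\eta(1+u^2)\qquad\text{for }u^2\le1/\eta.\tag{9}$$

By (5), the upper bound in (9) holds as soon as $\mathbb E\tilde V_t=1$ and $\operatorname{Var}\tilde V_t\le2\eta$. We have two examples.

(a) Proposition 4.1 gives a silent factor of size $1/m\asymp\sqrt\Delta$. Here $\nu^*=q_m$, and the lower bound in (9) follows from (3).

(b) Let $\sigma$ be a fair random sign, independent of $\tilde W$. Let $\tilde V$ equal $1+\sigma\sqrt\Delta$ on the first half of each cell and $1-\sigma\sqrt\Delta$ on the second half. All cell means equal one, $Q\le C\Delta$, and $|\nu^*(u)|=|\cos(u\operatorname{artanh}\sqrt\Delta)|$. This is a silent factor of size $\Delta$ that satisfies (I).

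Given a silent factor, take $L\ge2$ with $(L+1)^2\le1/\eta$, and put $\lambda(x)=(1+\cos Lx)/2$. Draw $U\sim\phi$ independently of the factor, and let $W=\tilde W$. In base model 0, set $V_t\equiv e^U$. In base model 1, set $V_t=e^U\tilde V_t$ for all $t$ with conditional probability $\lambda(U)$, and $V_t\equiv e^U$ otherwise.

In both models, the returns are i.i.d. $\mathcal N(0,e^U)$ given $U$. After Step 0, the two sequences of returns therefore have exactly the same law.

The marginal densities are $f^{(0)}=\phi$ and $f^{(1)}=(1-\lambda)\phi+(\lambda\phi)\star\nu$. The latter is at most $2\|\phi\|_\infty$, and
$$f^{(1)*}(u)-f^{(0)*}(u)=(\nu^*(u)-1)\Big\{\tfrac12\phi^*(u)+\tfrac14\phi^*(u-L)+\tfrac14\phi^*(u+L)\Big\}.$$
The three terms in braces have essentially disjoint supports. By (9),
$$\|f^{(1)}-f^{(0)}\|^2\asymp\eta^2L^4,\qquad\int|f^{(1)*}|^2\Lambda\le C\{1+\eta^2L^4\Lambda(L+1)\}.$$
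The last quantity is bounded for $L=\eta^{-1/(s+2)}$ in case (i). In case (ii) it is bounded for $L=a\{\ln(1/\eta)\}^{1/r}$ with $a$ small.

Every estimator has risk at least $\|f^{(1)}-f^{(0)}\|^2/4$ in one of the two models. Factor (a) gives $\mathcal R_{\rm lev}\gtrsim\Delta^{s/(s+2)}$ in (i) and $\mathcal R_{\rm lev}\gtrsim\Delta\ell^{4/r}$ in (ii). Factor (b) gives $\mathcal R_{\rm ind}\gtrsim\Delta^2\ell^{4/r}$ in (ii).

*Step 3: the term in $\Delta$ in $\mathcal R_{\rm ind}$, case (i).* We hide a high-frequency perturbation in the noise, as in Fan (1991). Put
$$L=(\ln n/\Delta)^{2/(2s+9)},\qquad p=L^{-s-1/2},\qquad k=\lfloor L^2/(6\ln n)\rfloor .$$
Since $n^{-1}\le\Delta\le n^{-\delta}$, for large $n$ we have $L\le n$, $L\le k/2$ and $k\ge L^2/(12\ln n)$. Let $g_0=\phi$ and $g_1(x)=\phi(x)(1+\cos3x)$.

Base model $\omega\in\{0,1\}$ is independent of $W$ and has two regimes. With probability $1-p$, $X_t\equiv U\sim\phi$. With probability $p$, time is cut into half-open blocks of $k$ cells, with a shift chosen uniformly among the $k$ possibilities. On block $j$ we set $X_t=\zeta_j/L$, where the $\zeta_j$ are i.i.d. with density $g_\omega$.

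The marginal density is $f^{(\omega)}=(1-p)\phi+pLg_\omega(L\,\cdot)$. Because $pL\le1$ and $p^2L^{2s+1}=1$, it is bounded in both supremum norm and Sobolev norm. Also
$$\|f^{(1)}-f^{(0)}\|^2=\tfrac12p^2L\|\phi\|^2\asymp L^{-2s}=(\Delta/\ln n)^{4s/(2s+9)}.$$

We check (H3). In the first regime $Q=0$. In the second, let $j_0$ be the block containing $t$. Then
$$1\wedge Q(t,h)\le\sum_j1\wedge\big(e^{(\zeta_j-\zeta_{j_0})/(2L)}-1\big)^2,$$
where the sum is over the blocks that start in $(t,t+h]$. Each term has mean at most $C/L^2$. For $h\ge\Delta$, the mean number of terms is at most $2h/(k\Delta)$. Hence
$$\mathbb E[1\wedge Q(t,h)]\le\frac{Cph}{k\Delta L^2}\le12Ch .$$

It remains to compare the laws of the samples. The returns of one block form a vector whose direction is uniform and independent of its norm. The total variation distance between its two laws is therefore $\frac12\int|\psi|$, where
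$$\psi^*(u)=(g_1-g_0)^*(u/L)\,q_k(u).$$
This transform vanishes outside $2L\le|u|\le4L$. By (3) and the monotonicity of $|q_k|$,
$$\|\psi\|^2\le CLe^{-L^2/k}\le Cn^{-5}.$$
Moreover $\int x^2|\psi(x)|\,dx\le C$, since $\zeta_j/L$ and $\ln(\chi^2_k/k)$ have bounded second moments. Splitting the integral at $|x|=n$ gives $\int|\psi|\le\sqrt{2n}\,\|\psi\|+Cn^{-2}\le Cn^{-2}$.

After Step 0, condition on the resets, the regimes, the shifts and the variables $U$. Their joint law does not involve $\omega$. The part of the sample that does involve $\omega$ then consists of at most $n$ independent blocks or pieces of blocks. The two laws of the sample are thus at total variation distance at most $C/n$.

Any test between them has sum of errors at least $1-C/n$. Hence $\mathcal R_{\rm ind}\gtrsim\|f^{(1)}-f^{(0)}\|^2$, as required. □

**Proof of Theorem 5.1.** Write $\theta_L=\Pi_Lf$, $\hat\theta_L=\Pi_L\hat f_L$ and $\hat\theta_L^{(p)}=\Pi_L\hat f_L^{(p)}$. For $T\ge T_0$, the span $T'=n'\Delta$ of a subsample satisfies $T'\ge T/(20\ln T)\ge1$.

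The assumptions are uniform in the starting time, so Lemmas 4.1–4.3 apply to each subsample. We can therefore choose $\kappa_0\ge M_f$ such that, for $\kappa\ge\kappa_0$,
$$\mathbb E\|\hat\theta_L-\theta_L\|^2\le\frac{\operatorname{pen}(L)}4,\qquad\mathbb E\|\hat\theta_L^{(p)}-\theta_L\|^2\le\frac{\operatorname{pen}(L)}{32}.\tag{10}$$

Fix $L$, and let $I_p$ be the indicator of $\|\hat\theta^{(p)}_L-\theta_L\|^2>\operatorname{pen}(L)/4$. By (10), $\mathbb EI_p\le1/8$. Let $\pi_p=\mathbb E[I_p\mid I_1,\dots,I_{p-1}]$. Successive subsamples are separated by a time $T'$, so
$$\mathbb E|\pi_p-\mathbb EI_p|\le2\alpha(T')\le2A/T'.$$
If $\sum_pI_p\ge B/2$, then either $\sum_p(I_p-\pi_p)\ge B/4$ or $\sum_p|\pi_p-\mathbb EI_p|\ge B/8$. The Azuma–Hoeffding and Markov inequalities give
$$\mathbb P\Big(\sum_pI_p\ge B/2\Big)\le e^{-B/8}+\frac{16A}{T'}\le\frac{C(1+A)\ln T}T .$$
Let $\Omega_0$ be the event that $\sum_pI_p<B/2$ for every $L\in\mathcal L$. Since $|\mathcal L|\le1+\log_2T$, we have $\mathbb P(\Omega_0^c)\le C(1+A)\ln^2T/T$.

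The density $f$ belongs to the ball $\{\|g\|^2\le\kappa\}$, because $\|f\|^2\le M_f$. The final projection can thus only reduce the loss, and the loss never exceeds $4\kappa$. The contribution of $\Omega_0^c$ is therefore bounded by the remainder term of the theorem.

On $\Omega_0$, the median satisfies $|\sqrt{e_L}-\|\theta_L\||\le\frac12\sqrt{\operatorname{pen}(L)}$ for all $L$. A selected band thus has $\|\theta_L\|^2>\operatorname{pen}(L)/4$, and a rejected band has $\|\theta_L\|^2\le9\operatorname{pen}(L)/4$. Let $\bar L=\max\mathcal L$. Orthogonality of the bands and (10) yield
$$\mathbb E\big[\|\tilde f-f\|^2\mathbf 1_{\Omega_0}\big]\le\|f-f_{\bar L}\|^2+\sum_{L\in\mathcal L}\min\big\{2\|\theta_L\|^2,\,3\operatorname{pen}(L)\big\}.$$
Fix $L_0\in\mathcal L$. Bound the minimum by $3\operatorname{pen}(L)$ for $L\le L_0$ and by $2\|\theta_L\|^2$ for $L>L_0$. Since $\operatorname{pen}(L/2)\le\operatorname{pen}(L)/2$, the right-hand side is at most $2\|f-f_{L_0}\|^2+6\operatorname{pen}(L_0)$. □

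## References

Brenner Miguel, S. (2022). Volatility density estimation by multiplicative deconvolution. arXiv:2210.00054.

Burke, P. J. (1956). The output of a queuing system. *Oper. Res.* **4**, 699–704.

Christensen, K., Thyrsgaard, M. and Veliyev, B. (2019). The realized empirical distribution function of stochastic variance with application to goodness-of-fit testing. *J. Econometrics* **212**, 556–583.

Comte, F. and Genon-Catalot, V. (2006). Penalized projection estimator for volatility density. *Scand. J. Statist.* **33**, 875–893.

van Es, B., Spreij, P. and van Zanten, H. (2003). Nonparametric volatility density estimation. *Bernoulli* **9**, 451–465.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349–382.

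Jacod, J. and Rosenbaum, M. (2013). Quarticity and other functionals of volatility: efficient estimation. *Ann. Statist.* **41**, 1462–1484.

Lenglart, E. (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* **13**, 171–179.

Li, J., Todorov, V. and Tauchen, G. (2013). Volatility occupation times. *Ann. Statist.* **41**, 1865–1891.

Maillet, R. and Szymanski, G. (2024). Estimation of the invariant measure of a multidimensional diffusion from noisy observations. arXiv:2404.12181.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Oleszkiewicz, K. (2008). On fake Brownian motions. *Statist. Probab. Lett.* **78**, 1251–1254.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Todorov, V. and Tauchen, G. (2012). Inverse realized Laplace transforms for nonparametric volatility density estimation in jump-diffusions. *J. Amer. Statist. Assoc.* **107**, 622–635.

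Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
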